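\documentclass[aps,pra,groupedaddress]{revtex4}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{defi}[teo]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ud}{\mathrm{U}(d)}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Local solutions of Maximum Likelihood Estimation with a triangular factor\\ are global in almost every basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In quantum state tomography the density matrix is often written as $T^\dagger T/\tr(T^\dagger T)$, with $T$ a triangular matrix of order $d$. Gon\c{c}alves et al.\ proved that, for a convex objective, a local minimizer $T$ is global provided that it is nonsingular. We show that this proviso cannot be dropped in the computational basis: two-qubit Pauli tomography already has non-global local minimizers. We then show that it can be dropped after one random change of basis. For every convex objective, smooth or not, and almost every orthonormal basis, all local minimizers are global. No parameter is added and the data are not perturbed. The exceptional bases lie in countably many Lipschitz hypersurfaces, and this dimension is attained. For the usual likelihoods, minimality to order $2d$ suffices in almost every basis, and no lower order does for general convex quadratics. For a fixed basis, we determine the largest set of factors on which local minimality always implies global minimality, and we prove that for almost all data the gradient flow finds the estimator from almost every starting point.
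\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Quantum State Tomography (QST) infers the density matrix of a source from measurements made on many of the systems it emits. In maximum likelihood estimation (MLE) \cite{hradil1997}, this is done by minimizing a convex function $F$ over the positive semidefinite $d\times d$ matrices of unit trace. A standard device \cite{banaszek1999,james2001,altepeter2005} removes the constraints by writing the state as $T^\dagger T/\tr(T^\dagger T)$, where $T$ is triangular with real diagonal. The new problem has $d^2$ free real variables, but it is not convex, and one has to ask whether a local solution can be trusted.

Gon\c{c}alves, Gomes-Ruggiero, Lavor, Jim\'enez Far\'ias and Souto Ribeiro \cite{goncalves2012} proved that every local minimizer \emph{with no zero on its diagonal} is global. Their proof uses the continuity of the Cholesky factor of a positive definite matrix, which fails on the boundary of the state space. They argued from the density of the nonsingular factors that the restriction is harmless in practice. Density preserves the infimum, however, without controlling the local minimizers in the omitted set. Moreover, when all maximum likelihood states are rank deficient, which is common \cite{blume2010}, every local minimizer lies in that set.

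Later results that cover the boundary use other parameterizations. With an unstructured square factor, which has $2d^2$ real parameters, all local minimizers are global. This goes back to Burer and Monteiro \cite{bm2005}; see \cite{journee2010,lkb2025,dw2025} for nonlinear objectives and \cite{aditi2025,muller2026} for its use in QST. Ding and Wright \cite{dw2025} also treat symmetric square roots, for twice differentiable objectives. Levin, Kileel and Boumal \cite{lkb2025} showed that a parameterization preserves local minima for all continuous objectives exactly at the points where it is open, and the triangular map is not open everywhere. Triangular low-rank factors were studied for linear semidefinite programs in \cite{yamakawa2021}. Oberender \cite{oberender2025} found non-optimal fixed points of the $R\rho R$ iteration; these are stationary points for the square factor, but not local minimizers. We know of no earlier result that excludes non-global local minimizers on the whole triangular parameter space for a general convex objective.

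We first observe that such minimizers exist, for ordinary count data, and that they trap the gradient flow from an open set of starting points. Our main result is that they are an accident of the basis in which $T$ is required to be triangular. \emph{For every convex $F$ and almost every orthonormal basis, all local minimizers, singular or not, are global.} In contrast with the generic guarantees for low-rank factorizations \cite{bvb2016}, the objective is arbitrary and is left untouched. The result is also out of reach of the usual second-order arguments: for $F(\rho)=\tr\rho^2$ there is, in every basis, a non-optimal point that is minimal to order $2d-1$. We prove that order $2d$ is enough for a class of functions containing this one and the usual likelihoods.

The idea of reaching general position by a random transformation is familiar from Kleiman's transversality theorem \cite{kleiman1974} and from Gaussian elimination without pivoting \cite{parker1995}. Here it is not enough to put one given state in general position, because the offending minimizer depends on the basis and may range over a continuum of states. We compare nearby bases instead, using the classical cone criterion for Lipschitz graphs \cite[Chapter 15]{mattila1995}.

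Sections \ref{mle} and \ref{param} fix the notation for the likelihood and for the parameterization. Section \ref{theory} contains a general theorem on families of minimization problems, followed by the property of triangular factors that makes it applicable. The main result is deduced in Section \ref{main}, together with its higher-order version and two theorems for a fixed basis. Section \ref{examples} gives the counterexample and shows that our bounds are sharp, and Section \ref{conclusion} concludes.

\section{Likelihood Functions and MLE}\label{mle}

Let $d\ge2$ and $\cS=\{\rho\in\CC^{d\times d} : \rho\succeq0,\ \tr\rho=1\}$. An experiment is described by nonzero operators $O_1,\dots,O_M\succeq0$ and by observed frequencies $f_1,\dots,f_M\ge0$. It is informationally complete if the $O_\mu$ span the Hermitian matrices. With $p_\mu=\tr(O_\mu\rho)$, the multinomial and Gaussian noise models lead to the functions
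\begin{equation}\label{likelihoods}
F_{\rm mul}(\rho)=-\sum_\mu f_\mu\log p_\mu,
\qquad
F_{\rm G}(\rho)=\sum_\mu\frac{(p_\mu-f_\mu)^2}{2p_\mu}.
\end{equation}
A term with $p_\mu=0$ is read as $0$ if $f_\mu=0$ and as $+\infty$ otherwise. Both functions are convex. Where all $p_\mu$ are positive they are analytic, with
\begin{equation}\label{gradients}
\nabla F_{\rm mul}=-\sum_\mu\frac{f_\mu}{p_\mu}O_\mu,
\qquad
\nabla F_{\rm G}=\frac12\sum_\mu\Big(1-\frac{f_\mu^2}{p_\mu^2}\Big)O_\mu .
\end{equation}

More generally, a \emph{convex objective} will mean any convex function $F:\cS\to\R\cup\{+\infty\}$ that is finite at some positive definite state. Neither differentiability nor continuity is assumed. Thus nonsmooth penalties are allowed, as are convex constraints that some positive definite state satisfies.

\section{Parameterized Density Matrix}\label{param}

We write $\norm{\cdot}$ for the Euclidean and Frobenius norms and $e_1,\dots,e_d$ for the standard basis. For an index set $\Lambda$, let $\CC^\Lambda$ be the span of the $e_i$ with $i\in\Lambda$, and let $E_k=\CC^{\{1,\dots,k\}}$, with $E_0=\{0\}$.

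Let $\cT$ be the set of complex upper triangular $d\times d$ matrices with real diagonal. It is a real vector space of dimension $d^2$ and is closed under products. Put $\cT_*=\cT\setminus\{0\}$ and $\rho(W)=W^\dagger W/\norm{W}^2$ for any matrix $W\neq0$. For $U$ in the unitary group $\Ud$, we consider the problem
\begin{equation}\label{problem}
\min_{T\in\cT_*}\ \phi_U(T),\qquad \phi_U(T)=F(\rho(TU))=F\big(U^\dagger\rho(T)U\big).
\end{equation}
The problem studied in \cite{goncalves2012} is the case $U=I$. For the functions \eqref{likelihoods}, passing to another $U$ only means replacing $O_\mu$ by $UO_\mu U^\dagger$ in the computation and rotating the answer back. Local minimizers are always understood to have finite value.

\begin{defi}
An index $i$ is a pivot of $T\in\cT_*$ if the $i$-th column of $T$ is not in the span of the preceding columns. The defect $\kappa(T)$ is the number of pivots $i$ with $T_{ii}=0$. The matrix $T$ is reduced if every row whose diagonal entry vanishes is a zero row.
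\end{defi}

The set $P$ of pivots depends only on $\rho(T)$, has $\operatorname{rank}T$ elements, and contains every $i$ with $T_{ii}\ne0$. Hence $0\le\kappa(T)\le d-1$. A reduced matrix has $\kappa(T)=0$ and $\ran T=\CC^P$. Nonsingular matrices are reduced.

Every state has a reduced factor with nonnegative diagonal. Indeed, write $\rho=W^\dagger W$ and apply the Gram--Schmidt process to the pivot columns of $W$, obtaining vectors $q_i$, $i\in P$. Take $q_i^\dagger W$ as row $i$ for $i\in P$, and let the other rows be zero. In particular, the global minimizers of \eqref{problem} are exactly the factors of the minimizers of $F$.

A singular state may have many other factors. For example, all the matrices
$$
\begin{pmatrix}0&a\\0&b\end{pmatrix},\qquad a\in\CC,\quad b\in\R,\quad |a|^2+b^2=1,
$$
represent $e_2e_2^\dagger$. They are reduced only for $a=0$, and they have defect one for $b=0$. If $a\neq0$, nearby factors give states with $|\rho_{12}|^2\approx|a|^2\rho_{11}$, so one cannot move from $e_2e_2^\dagger$ along a straight segment into the interior of $\cS$. This is the obstruction that the change of basis has to remove.

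\section{The mapping $\rho(TU)$ and the boundary of the feasible set $\cS$}\label{theory}

We begin with an arbitrary family of minimization problems. Let $\Omega\subset\R^n$ be open, let $\mathcal D$ be a separable metric space, and let $\phi:\Omega\times\mathcal D\to\R\cup\{+\infty\}$ be any function. A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function over a hyperplane; on a manifold the term refers to local coordinates. The following condition on a pair $(u,t)$ says that the value can be lowered by moving $u$ either way along an open set of directions.

\medskip
\noindent{\bf Assumption A.} For every neighbourhood $\mathcal B$ of $t$ there are a nonempty open set $\mathcal C\subset\R^n$ and $\eps>0$ such that, whenever $x\in\mathcal C$ and $0<|s|<\eps$,
$$
u+sx\in\Omega\qquad\text{and}\qquad\inf_{t'\in\mathcal B}\phi(u+sx,t')<\phi(u,t).
$$

\begin{teo}\label{cone}
The set of $u\in\Omega$ for which $\phi(u,\cdot)$ has a local minimizer $t$ such that $(u,t)$ satisfies Assumption A is contained in a countable union of Lipschitz hypersurfaces.
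\end{teo}

\begin{proof}
Fix a countable base of open sets of $\mathcal D$. For $\mathcal B$ in this base put $m_{\mathcal B}(u)=\inf_{t\in\mathcal B}\phi(u,t)$. For a rational vector $a\ne0$ and rational numbers $r,\eps>0$, let $\mathcal A=\mathcal A(\mathcal B,a,r,\eps)$ be the set of $u\in\Omega$ such that
$$
u+sx\in\Omega\quad\text{and}\quad m_{\mathcal B}(u+sx)<m_{\mathcal B}(u)
\qquad\text{whenever }\norm{x-a}<r,\ 0<|s|<\eps .
$$
If $t$ is a local minimizer of $\phi(u,\cdot)$, then $\phi(u,t)=m_{\mathcal B}(u)$ for some $\mathcal B\ni t$ in the base. If Assumption A holds as well, $u$ therefore belongs to one of these countably many sets.

Take $u,u'\in\mathcal A$ with $\norm{u'-u}<\eps\norm a$, and write $u'-u=sa+w$ with $w\perp a$. Then $|s|<\eps$. Suppose that $\norm w<r|s|$. The vector $x=a+w/s$ satisfies $\norm{x-a}<r$, and we have both $u'=u+sx$ and $u=u'-sx$. This gives $m_{\mathcal B}(u')<m_{\mathcal B}(u)<m_{\mathcal B}(u')$, which is impossible. Hence $|s|\le\norm w/r$.

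So every subset of $\mathcal A$ of diameter less than $\eps\norm a$ is the graph of a Lipschitz function on a subset of $a^\perp$. Such a function extends to a Lipschitz function on $a^\perp$, and countably many of these subsets cover $\mathcal A$.
\end{proof}

To apply the theorem, we show that any segment leading into the interior of $\cS$ becomes accessible after a small change of basis. It is essential that $s$ may have either sign and that there is some freedom in the choice of $V$.

\begin{prop}\label{key}
Let $T\in\cT_*$ have defect $\kappa$, and let $\sigma\succ0$. There are $C>0$ and $\theta_0\in(0,1)$ with the following property. For $0<\theta\le\theta_0$ and $0<|s|\le\theta^{\kappa+1}$ there exist a skew-Hermitian matrix $X_\theta$, independent of $s$, and a unitary matrix $V_{\theta,s}$, with
\begin{equation}\label{Vexp}
\norm{X_\theta}\le C\theta^{-\kappa},\qquad
\norm{V_{\theta,s}-I-sX_\theta}\le Cs^2\theta^{-2\kappa},
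\end{equation}
such that for every unitary $V$ with $\norm{V-V_{\theta,s}}\le\theta|s|$ some $T'\in\cT_*$ satisfies
\begin{equation}\label{lift}
\norm{T'-T}\le C\theta,\qquad (T'V)^\dagger(T'V)=T^\dagger T+s^2\sigma .
\end{equation}
If $T$ is reduced, one can take $X_\theta=0$.
\end{prop}

\begin{proof}
All implied constants depend only on $T$ and $\sigma$. Put $\tau=|s|\theta^{-\kappa}$, so that $|s|\le\tau\le\theta$. Let $P$ be the set of pivots, $Z$ its complement, and $J$ the orthogonal projector onto $\CC^Z$. If $Z$ is empty, the blocks indexed by $Z$ are absent below.

Each column of $T$ with index in $Z$ is a combination of earlier columns. Hence there is $N\in\cT$ with unit diagonal such that $S=TN$ has the same columns as $T$ in $P$ and zero columns in $Z$. The matrices $S$ and $T$ have the same diagonal, and $\ker S=\CC^Z$. Put $\tilde\sigma=N^\dagger\sigma N$ and $\sigma_0=J\tilde\sigma J$.

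\emph{Step 1: making the pivot entries nonzero.} Let $i\in P$ have $S_{ii}=0$, so that the first $i$ columns lie in $E_{i-1}$. Write the component of column $i$ orthogonal to the preceding columns as $h_iw$, where $w\in E_{i-1}$ is a unit vector. The number $h_i>0$ depends only on $S^\dagger S$. Multiply $S$ on the left by the unitary matrix
$$
w\mapsto\cos\theta\,w+\sin\theta\,e_i,\qquad e_i\mapsto-\sin\theta\,w+\cos\theta\,e_i,
$$
extended by the identity on $\{w,e_i\}^\perp$. The columns before $i$ are fixed. Column $i$ stays in $E_i$ and acquires the diagonal entry $h_i\sin\theta$. Later columns change only in their first $i$ coordinates. The product is thus in $\cT$, and its other diagonal entries are unchanged.

Doing this successively for the $\kappa$ indices concerned, we obtain $S_\theta\in\cT$ with $S_\theta^\dagger S_\theta=S^\dagger S$ and $S_\theta=S+O(\theta)$. The triangular matrix $S_\theta+J$ is bounded, and its determinant is a fixed nonzero multiple of $\sin^\kappa\theta$. By Cramer's rule,
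\begin{equation}\label{cramer}
(S_\theta+J)^{-1}=O(\theta^{-\kappa}).
\end{equation}

\emph{Step 2: filling the kernel.} Let $\Pi$ be the orthogonal projector onto $\ran S_\theta$. By \eqref{cramer} there is $c>0$ such that, for $z\in\CC^Z$,
$$
\norm{(I-\Pi)z}=\min_{y\in\CC^P}\norm{(S_\theta+J)(y+z)}\ge c\,\theta^\kappa\norm z .
$$
We may therefore take Cholesky factorizations $(I-\Pi)_{ZZ}=A^\dagger A$ and $\tilde\sigma_{ZZ}=B^\dagger B$, with $A,B$ upper triangular with positive diagonal, and $A^{-1}=O(\theta^{-\kappa})$. Let $D\in\cT$ have the block $D_{ZZ}=A^{-1}B$ and zeros elsewhere. Then
$$
D=O(\theta^{-\kappa}),\qquad D^\dagger(I-\Pi)D=\sigma_0 .
$$
Set $Y=S_\theta^+D$, where $S_\theta^+$ is the Moore--Penrose inverse. Its norm does not depend on $\theta$, so $Y=O(\theta^{-\kappa})$. We have $S_\theta Y=\Pi D$, $JY=0$ and $YJ=Y$. Consequently $Y^2=0$ and $\sigma_0Y=0$. The two terms on the right of
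$$
S_\theta+sD=S_\theta(I+sY)+s(I-\Pi)D
$$
have orthogonal ranges. It follows that
\begin{equation}\label{gram1}
(S_\theta+sD)^\dagger(S_\theta+sD)=(I+sY)^\dagger(S^\dagger S+s^2\sigma_0)(I+sY).
\end{equation}

\emph{Step 3: replacing $\sigma_0$ by $\tilde\sigma$.} Consider the matrices
$$
\Gamma_s=(S^\dagger S)_{PP}+s^2\tilde\sigma_{PP},\qquad
\Sigma_s=\tilde\sigma_{ZZ}-s^2\tilde\sigma_{ZP}\Gamma_s^{-1}\tilde\sigma_{PZ},
$$
which are positive definite for $s$ near zero, including $s=0$. In blocks indexed by $(P,Z)$, put
$$
H=\begin{pmatrix}\Gamma_0^{-1/2}\Gamma_s^{1/2}& s^2\Gamma_0^{-1/2}\Gamma_s^{-1/2}\tilde\sigma_{PZ}\\[2pt]
0&\Sigma_0^{-1/2}\Sigma_s^{1/2}\end{pmatrix}=I+O(s^2).
$$
Since $S^\dagger S+s^2\sigma_0=\Gamma_0\oplus s^2\Sigma_0$, block multiplication gives
\begin{equation}\label{gram2}
H^\dagger(S^\dagger S+s^2\sigma_0)H=S^\dagger S+s^2\tilde\sigma .
\end{equation}
Define $T_1=(S_\theta+sD)N^{-1}\in\cT$, $g=N(I-sY)HN^{-1}$ and $W=T_1g$. From \eqref{gram1}, \eqref{gram2} and $(I+sY)(I-sY)=I$ we obtain
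\begin{equation}\label{gram3}
W^\dagger W=T^\dagger T+s^2\sigma,\qquad T_1=T+O(\theta),\qquad g=I-sNYN^{-1}+O(s^2).
\end{equation}

\emph{Step 4: the unitary matrix $V_{\theta,s}$.} Over the reals, $\CC^{d\times d}$ is the direct sum of $\cT$ and the skew-Hermitian matrices. By the inverse function theorem, every matrix near $I$ is a product, in either prescribed order, of an element of $\cT$ and a unitary matrix, both near $I$ and depending smoothly on it. Write $g=RV_{\theta,s}$ in this way. Let $X_\theta$ be the skew-Hermitian summand of $-NYN^{-1}$ in the above direct sum. Then $R=I+O(\tau)$ and $V_{\theta,s}=I+sX_\theta+O(\tau^2)$, which gives \eqref{Vexp}. Moreover,
$$
W=T_2V_{\theta,s},\qquad T_2=T_1R\in\cT,\qquad T_2=T+O(\theta).
$$
Since $W^\dagger W\succeq s^2\sigma$, the matrix $T_2$ is invertible and $T_2^{-1}=O(1/|s|)$.

\emph{Step 5: nearby unitary matrices.} If $\norm{V-V_{\theta,s}}\le\theta|s|$, then
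$$
WV^\dagger T_2^{-1}=I+T_2(V_{\theta,s}V^\dagger-I)T_2^{-1}=I+O(\theta).
$$
For $\theta_0$ small, this matrix equals $QR'$ with $Q$ unitary, $R'\in\cT$ and $R'=I+O(\theta)$. Put $T'=R'T_2$. Then $T'=T+O(\theta)$ and $T'V=Q^\dagger W$, so \eqref{lift} follows from \eqref{gram3}.

Finally, if $T$ is reduced then $S_\theta=S$ and $\ran S=\CC^P$. Hence $\Pi D=0$, $Y=0$ and $X_\theta=0$.
\end{proof}

We record how convexity is used. Let $F$ be a convex objective and suppose that $\inf F<\phi_U(T)<\infty$. Take a state with a smaller value, and mix into it a small amount of a positive definite state at which $F$ is finite. This gives a state $\omega\succ0$ with $F(\omega)<\phi_U(T)$. Apply Proposition \ref{key} with $\sigma=U\omega U^\dagger$. By \eqref{lift},
$$
\rho(T'VU)=(1-\lambda)\rho(TU)+\lambda\omega,\qquad\lambda=\frac{s^2}{\norm T^2+s^2}.
$$
Thus there is $c>0$, independent of $\theta$, $s$ and $V$, such that
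\begin{equation}\label{descent}
\phi_{VU}(T')\le\phi_U(T)-cs^2 .
\end{equation}

\section{Main Result}\label{main}

\subsection{Almost every basis}

\begin{teo}\label{mainteo}
Let $F$ be any convex objective. There is a set $\mathcal E_F\subset\Ud$, contained in a countable union of Lipschitz hypersurfaces, such that for $U\notin\mathcal E_F$ every local minimizer of $\phi_U$ on $\cT_*$ is global. In particular, $\mathcal E_F$ has Haar measure zero and Hausdorff dimension at most $d^2-1$.
\end{teo}

\begin{proof}
Cover $\Ud$ by finitely many smooth coordinate systems $u\mapsto U(u)$, $u\in\Omega\subset\R^{d^2}$, and in each put $\phi(u,T)=\phi_{U(u)}(T)$. By Theorem \ref{cone}, it suffices to verify Assumption A at every pair with $\inf F<\phi(u,T)<\infty$.

Given a neighbourhood $\mathcal B$ of $T$, fix $\theta$ so small that the matrices $T'$ in \eqref{descent} lie in $\mathcal B$. Uniformly for bounded $x$,
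$$
V:=U(u+sx)U(u)^\dagger=I+sL(x)+O(s^2),
$$
where $L$ is a linear isomorphism from $\R^{d^2}$ onto the skew-Hermitian matrices. The set $\mathcal C=\{x:\norm{L(x)-X_\theta}<\theta/2\}$ is nonempty, open and bounded. By \eqref{Vexp}, there is $\eps>0$ such that $\norm{V-V_{\theta,s}}\le\theta|s|$ for all $x\in\mathcal C$ and $0<|s|<\eps$. Now \eqref{descent} gives $T'\in\mathcal B$ with $\phi(u+sx,T')<\phi(u,T)$.
\end{proof}

The basis can be drawn once, before any data are taken.

\begin{cor}\label{counts}
Fix the operators $O_\mu$. Almost every $U\in\Ud$ has the following property: for all rational frequencies $f_\mu\ge0$, hence for all counts and sample sizes, and for both functions \eqref{likelihoods}, every local minimizer of $\phi_U$ is global.
\end{cor}

\begin{proof}
These are countably many convex objectives, and a countable union of null sets is null.
\end{proof}

\subsection{The order of minimality that is needed}

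In the spirit of \cite{ag2016}, we call $T$ a \emph{minimizer of order $p$} if $\phi_U(T)$ is finite and
$$
\phi_U(T')\ge\phi_U(T)-o(\norm{T'-T}^p)\qquad\text{as }T'\to T .
$$
A local minimizer has this property for every $p$. For a function of class $C^2$, order two means that the gradient vanishes and the Hessian is positive semidefinite.

We call $F$ \emph{definable} if its graph, over the set where it is finite, is definable in an o-minimal structure on the real field. This includes all semialgebraic functions, such as $F_{\rm G}$, and it includes $F_{\rm mul}$ by Wilkie's theorem \cite{wilkie1996}. We use the following facts \cite{vddm1996}. Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection. A definable function on an open subset of $\Ud$ is of class $C^2$ on a dense open subset. A definable subset of $\Ud$ with empty interior has dimension less than $d^2$, and hence measure zero.

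\begin{teo}\label{order}
Let $F$ be a definable convex objective. For all $U$ outside a definable set of dimension less than $d^2$, every $T\in\cT_*$ that is a minimizer of order $2\kappa(T)+2$ of $\phi_U$ is a global minimizer. In particular, every minimizer of order $2d$ is global.
\end{teo}

\begin{proof}
Fix $\kappa\le d-1$ and put $p=2\kappa+2$. The set of $U$ for which $\phi_U$ has a non-global minimizer of order $p$ and defect $\kappa$ is definable. Suppose that it has nonempty interior. On some connected open set $\mathcal O\subset\Ud$ we can then select such a point $T(U)$ definably, with $T(U)$ and $m(U)=\phi_U(T(U))$ of class $C^2$.

For an integer $n\ge1$, let $r_n(U)$ be the supremum of the radii $r\le\norm{T(U)}$ such that
\begin{equation}\label{flat}
\phi_U(T')\ge m(U)-\tfrac1n\norm{T'-T(U)}^p\qquad\text{whenever }\norm{T'-T(U)}<r .
\end{equation}
Each $r_n$ is positive and definable. By Baire's theorem, the points of $\mathcal O$ at which all the $r_n$ are continuous are dense. Let $U_0$ be such a point.

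Apply Proposition \ref{key} and \eqref{descent} at $(U_0,T(U_0))$. Every $V$ allowed there satisfies $V=I+O(\theta)$, so the corresponding $T'$ satisfies $\norm{T'-T(VU_0)}=O(\theta)$. For each $n$, inequality \eqref{flat} therefore applies to $U=VU_0$ and $T'$ once $\theta$ is small. Together with \eqref{descent}, this yields
\begin{equation}\label{value}
m(VU_0)\le m(U_0)-cs^2+o(\theta^p)\qquad(\theta\to0),
\end{equation}
uniformly for $0<|s|\le\theta^{\kappa+1}$ and $\norm{V-V_{\theta,s}}\le\theta|s|$.

Let $\ell$ be the differential of $V\mapsto m(VU_0)$ at $I$. We claim that $\ell=0$. Take a skew-Hermitian matrix $\Xi$ of norm one and a number $a\in(0,1)$. Put
$$
s=a\theta^{2\kappa+1},\qquad V_\pm=V_{\theta,\pm s}\exp(\theta s\,\Xi).
$$
Both matrices $V_\pm$ are allowed in \eqref{value}. Since $\theta s=a\theta^p$ and $s^2\theta^{-2\kappa}=a^2\theta^p$, Taylor's formula and \eqref{Vexp} give
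$$
m(V_\pm U_0)=m(U_0)\pm s\,\ell(X_\theta)+a\theta^p\ell(\Xi)+O(a^2\theta^p),
$$
with a constant independent of $a$. Average the two expansions, use \eqref{value}, divide by $a\theta^p$ and let $\theta\to0$. The result is $\ell(\Xi)\le O(a)$. As $a$ and $\Xi$ are arbitrary, $\ell=0$.

The differential of $m$ thus vanishes on a dense subset of $\mathcal O$, so $m$ is constant. Taking $s=\theta^{\kappa+1}$ and $V=V_{\theta,s}$ in \eqref{value}, we get $c\theta^p\le o(\theta^p)$, a contradiction.
\end{proof}

\subsection{A fixed basis}

If the basis is not allowed to move, one must restrict either the factors or the data. The next theorem gives the largest set by which the nonsingular factors can be replaced in the result of \cite{goncalves2012}. Unlike the nonsingular factors, this set covers all of $\cS$.

\begin{teo}\label{fixed}
Fix $U\in\Ud$ and $T\in\cT_*$. The implication ``if $T$ is a local minimizer of $\phi_U$, then it is global'' holds for every convex objective if and only if $T$ is reduced.
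\end{teo}

\begin{proof}
Let $T$ be reduced, with $\inf F<\phi_U(T)<\infty$. As $X_\theta=0$, \eqref{Vexp} shows that $V=I$ is allowed in \eqref{descent} for every $\theta\le\theta_0$ and all small $s\neq0$. Hence there are better points arbitrarily close to $T$.

Now let $T$ not be reduced. We may assume that $U=I$. By scale invariance, we may also assume that $\norm T=1$ and compare $T$ only with factors $T'$ of norm one. Write $\rho=\rho(T)$ and $\rho'=\rho(T')$. Let $k$ be the first index of a nonzero row with zero diagonal entry. Let $\Lambda_0$ be the set of indices $i<k$ of zero rows, and put $\Lambda_1=\{1,\dots,k\}\setminus\Lambda_0$.

The rows indexed by $\Lambda_1$ have their first nonzero entries in different columns, so they are linearly independent. Let $\beta>0$ be the smallest singular value of the matrix they form. The first $k$ columns of $T$ lie in $\CC^{\Lambda_1\setminus\{k\}}$, so $K=E_k\cap\ker T$ has dimension at least $|\Lambda_0|+1$.

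For any $T'$ there is therefore a unit vector $v\in K$ with $(T'v)_i=0$ for all $i\in\Lambda_0$. Since $T'$ is triangular, $T'v\in\CC^{\Lambda_1}$. If $\norm{T'-T}<\beta$, it follows that
\begin{equation}\label{cusp}
\norm{(\rho'-\rho)v}^2=\norm{T'^\dagger T'v}^2\ge(\beta-\norm{T'-T})^2\,v^\dagger\rho'v .
\end{equation}
Define the finite convex function
$$
F(\omega)=\frac4{\beta^2}\norm{\omega-\rho}^2-\min_{v\in K,\ \norm v=1}v^\dagger\omega v .
$$
By \eqref{cusp}, $F(\rho')\ge0=F(\rho)$ when $\norm{T'-T}\le\beta/2$, so $T$ is a local minimizer. It is not global, because $F((1-\lambda)\rho+\lambda I/d)=-\lambda/d+O(\lambda^2)$ is negative for small $\lambda>0$.
\end{proof}

For generic data we can say more. The last part of the argument for (i) below is a dimension count of the kind used in \cite{bvb2016}.

\begin{teo}\label{data}
Fix $U\in\Ud$ and informationally complete operators $O_\mu$, and let $F$ be either function in \eqref{likelihoods}. For all $f\in(0,\infty)^M$ outside a semialgebraic set of dimension less than $M$:
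\begin{enumerate}
\item[(i)] every minimizer of order two of $\phi_U$ is global;
\item[(ii)] from almost every starting point, the flow $\dot T=-\nabla\phi_U(T)$ converges to a global minimizer.
\end{enumerate}
\end{teo}

\begin{proof}
After rotating the $O_\mu$ we may take $U=I$ and write $\phi=\phi_I$. Since all $f_\mu$ are positive, $\phi$ is finite on an open set of full measure, and it is analytic there.

(i) Let $T$ be a minimizer of order two, with $\norm T=1$ and pivot set $P$. Put $\rho=T^\dagger T$ and
$$
G=\nabla F(\rho)-\lambda I,\qquad\lambda=\tr(\rho\nabla F(\rho)).
$$
This is the gradient of $A\mapsto F(A/\tr A)$ at $\rho$. Stationarity reads
\begin{equation}\label{first}
\re\tr(TG\Delta^\dagger)=0\qquad\text{for all }\Delta\in\cT .
\end{equation}
So $TG$ is lower triangular with purely imaginary diagonal. The same is then true of the Hermitian matrix $TGT^\dagger$, whence $TGT^\dagger=0$. By the chain rule, for $\Delta,\Delta'\in\cT$,
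\begin{equation}\label{second}
\nabla^2\phi(T)[\Delta,\Delta']=2\re\tr(\Delta G\Delta'^\dagger)\qquad\text{if }T^\dagger\Delta+\Delta^\dagger T=0 .
\end{equation}

Suppose first that $P=\{1,\dots,r\}$. Then the rows of $T$ after the $r$-th vanish, and $\CC^d=\ran T^\dagger\oplus E_r^\perp$. The matrix $TG$ vanishes on the first summand. It also vanishes on the second, being lower triangular with zero rows after the $r$-th. Thus $TG=0$. If $r<d$, take $\Delta=\Delta'=e_{r+1}w^\dagger$ in \eqref{second}, where $w\in E_r^\perp$ has been multiplied by a phase to make $w_{r+1}$ real. This gives $w^\dagger Gw\ge0$. Hence $G\succeq0$ and $\tr(G\rho)=0$, and convexity gives $F(\omega)\ge F(\rho)+\tr(G\omega)\ge F(\rho)$ for all $\omega\in\cS$.

It remains to show that other pivot sets occur only for exceptional $f$. Let $k$ be the first index not in $P$, and let $j>k$ be the next pivot. The first $j-1$ columns of $T$ span $E_{k-1}$. Put $y=Te_j$ and $h=TGe_k$. Then $y\in E_j$, $h_i=0$ for $i<k$, and $\re h_k=0$.

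Let $\Xi$ be skew-Hermitian, supported on the rows and columns $k,\dots,j$, and such that $(\Xi y)_j$ is real. Then $\Delta=\Xi T$ lies in $\cT$ and satisfies the condition in \eqref{second}. Since $TGT^\dagger=0$, we have $\nabla^2\phi(T)[\Delta,\Delta]=0$. The Hessian is positive semidefinite, so $\Delta$ is in its kernel, and $\Delta'=e_ke_k^\dagger$ gives $\re(\Xi h)_k=0$. For $k\le l\le j$ with $y_l\ne0$, use this with
$$
\Xi=z\,e_ke_l^\dagger-\bar z\,e_le_k^\dagger+\mathrm{i}b\,e_je_j^\dagger,\qquad z\in\CC .
$$
Here $b=0$ if $l<j$. If $l=j$, we choose $b\in\R$ to make $(\Xi y)_j$ real, which is possible because $y_j$ is real and nonzero. As $z$ is arbitrary and $\re h_k=0$, we find $h_l=0$ in each case. Therefore $y^\dagger h=0$. Together with \eqref{first} for $\Delta=TB$, this says that
\begin{equation}\label{conditions}
\tr\big(G(\rho B+B^\dagger\rho)\big)=0\quad\text{for all }B\in\cT,\qquad(\rho G)_{jk}=0 .
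\end{equation}

We count the solutions of \eqref{conditions}. By the existence of reduced factors, the positive semidefinite matrices with pivot set $P$ form a single orbit under $A\mapsto B^\dagger AB$, where $B\in\cT$ has positive diagonal. This orbit is a semialgebraic cone, of dimension $q$ say, with tangent space $\{\rho B+B^\dagger\rho:B\in\cT\}$ at $\rho$. The first condition in \eqref{conditions} confines $G$ to the normal space, which has dimension $d^2-q$.

At every point of the orbit, the second condition defines a proper subspace of the normal space. Indeed, take $v\in E_k\cap\ker T$ with $v_k=1$, and take $w$ such that $Tw$ is the component of $y$ orthogonal to $TE_k$. Since $j$ is a pivot, $Tw\neq0$. The matrix $G_0=vw^\dagger+wv^\dagger$ satisfies
$$
\tr(G_0\rho B)=(Tw)^\dagger TBv=0\quad(B\in\cT),\qquad(\rho G_0)_{jk}=\norm{Tw}^2\ne0 .
$$
Hence the pairs $(\rho,G)$ with $\tr\rho=1$ and pivot set $P$ that solve \eqref{conditions} form a semialgebraic set of dimension at most $(q-1)+(d^2-q-1)=d^2-2$.

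For given $(\rho,G,\lambda)$, by \eqref{gradients} and informational completeness, $\nabla F(\rho)=G+\lambda I$ is a system of $d^2$ independent linear equations in the $f_\mu$ or in the $f_\mu^2$. The vectors $f$ that can occur thus lie in a semialgebraic set of dimension at most $(d^2-2)+1+(M-d^2)=M-1$. There are finitely many $P$, so (i) follows.

(ii) The flow preserves $\norm T$, by scale invariance, and does not increase $\phi$. Since $F\to+\infty$ when some $p_\mu\to0$, each trajectory stays in a compact subset of $\{\phi<\infty\}$. By {\L}ojasiewicz's theorem, a precompact gradient trajectory of an analytic function converges to a stationary point; see \cite{ama2005}.

The time-one map of the flow is a smooth map of $\{\phi<\infty\}$ into itself with invertible differential, equal to $\exp(-\nabla^2\phi)$ at a stationary point. By (i), this matrix has an eigenvalue greater than one at every stationary point that is not a global minimizer. For a $C^1$ map with everywhere invertible differential, the points whose orbits converge to such fixed points form a null set \cite[Theorem 2]{lee2019}. This proves (ii).
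\end{proof}

Observed frequencies take only finitely many values for a given sample size, and they can lie in the exceptional set of Theorem \ref{data}. To be sure of avoiding it, one has to perturb them. Theorems \ref{mainteo} and \ref{order} apply to the data as recorded.

\section{Examples}\label{examples}

All three examples are verified exactly. As before, scale invariance allows us to test local minimality on the unit sphere of $\cT$.

\medskip
\noindent{\bf Example 1.} \emph{A non-global local minimizer in two-qubit tomography.} Consider the nine Pauli settings, with operators
$$
O_\mu=\tfrac14(I+\alpha\sigma_a)\otimes(I+\alpha'\sigma_b),\qquad a,b\in\{x,y,z\},\quad\alpha,\alpha'=\pm1 .
$$
Suppose that $20$ copies are measured in each setting, with the counts in the table below. Let $v=(0,1,-1,0)^{\mathsf T}/\sqrt2$ be the singlet. The frequencies are exactly the probabilities of the Werner state
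$$
\hat\rho=\tfrac9{10}\rho_0+\tfrac1{10}vv^\dagger,\qquad\rho_0=\tfrac13(I-vv^\dagger).
$$
Hence $\hat\rho$ is the unique minimizer of both functions \eqref{likelihoods}. We claim that, for $U=I$ and for both functions,
$$
T=\frac1{\sqrt3}\begin{pmatrix}1&0&0&0\\0&1/\sqrt2&1/\sqrt2&0\\0&0&0&1\\0&0&0&0\end{pmatrix}
$$
is a local minimizer, although $\rho(T)=\rho_0\ne\hat\rho$. At $\rho_0$ we have the following values.
$$
\begin{array}{l|ccccc}
 & \ \text{count}\ & \ p_\mu\ & \ f_\mu/p_\mu\ & \ f_\mu/p_\mu^2\ & \ f_\mu^2/p_\mu^3\ \\ \hline
a\ne b & 5 & 1/4 & 1 & 4 & 4\\
a=b,\ \alpha=\alpha' & 6 & 1/3 & 0.9 & 2.7 & 2.43\\
a=b,\ \alpha\ne\alpha' & 4 & 1/6 & 1.2 & 7.2 & 8.64
\end{array}
$$
Since $\sum_a\sigma_a\otimes\sigma_a=I-4vv^\dagger$, the operators in the three rows add up to $6I$, $2I-2vv^\dagger$ and $I+2vv^\dagger$, respectively. By \eqref{gradients},
$$
\nabla F_{\rm mul}(\rho_0)=-9I-0.6\,vv^\dagger,\qquad\nabla F_{\rm G}(\rho_0)=-0.03\,I-0.63\,vv^\dagger .
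$$
Let $T'\to T$, and put $\delta=\rho(T')-\rho_0$ and $\xi=v^\dagger\delta v\ge0$. Expanding $\delta$ in Pauli products gives $\sum_\mu(\tr O_\mu\delta)^2\ge\norm\delta^2$. The last two columns of the table are the second derivatives of the terms of \eqref{likelihoods} with respect to $p_\mu$. So, for both functions,
$$
F(\rho(T'))-F(\rho_0)\ge-0.63\,\xi+(1.215-o(1))\norm\delta^2 .
$$
Inequality \eqref{cusp} holds here with $k=3$, $\Lambda_0=\emptyset$, $K=\CC v$ and $\beta^2=1/3$. As $\delta$ is Hermitian,
$$
\norm\delta^2\ge2\norm{\delta v}^2-\xi^2\ge(2/3-o(1))\,\xi .
$$
Thus $F(\rho(T'))-F(\rho_0)\ge(0.18-o(1))\,\xi\ge0$, as claimed.

A local minimizer of an analytic function is a Lyapunov stable equilibrium of its gradient flow \cite{ak2006}. Trajectories starting close enough to $T$ therefore stay near it and never approach a factor of $\hat\rho$, even if they start at nonsingular factors. By Corollary \ref{counts}, the same data produce no non-global local minimizer in almost every other basis.

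\medskip
\noindent{\bf Example 2.} \emph{The dimension $d^2-1$ in Theorem \ref{mainteo} is attained for every $d$.} Let $A$ be Hermitian, traceless and invertible, and put $F(\rho)=\tr\rho^2+(\tr A\rho)^2$. The minimum of $F$ is $1/d$. Consider any $U$ with $(UAU^\dagger)_{11}=0$, and write
$$
A'=UAU^\dagger=\begin{pmatrix}0&a^\dagger\\a&A_1\end{pmatrix},\qquad a\ne0,\quad\tr A_1=0 .
$$
Such $U$ exist because $A$ is indefinite, and they form a smooth hypersurface because $a\ne0$. Put $b=a/(\norm a\sqrt{d-1})$ and
$$
T=\begin{pmatrix}0&b^\dagger\\0&T_1\end{pmatrix}\in\cT,\qquad T_1^\dagger T_1=\frac{I}{d-1}-bb^\dagger\succeq0 .
$$
Then $\norm T=1$ and $\phi_U(T)=1/(d-1)$. Let $T'\to T$ have norm one and first row $(x,b'^\dagger)$. The lower right block of $\rho'=\rho(T')$ is $\frac{1-x^2}{d-1}I+R$, with $\tr R=0$, and
\begin{align*}
\tr\rho'^2&=x^4+2x^2\norm{b'}^2+\frac{(1-x^2)^2}{d-1}+\norm R^2=\frac1{d-1}+\norm R^2+o(1)\,x^2,\\
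\tr A'\rho'&=2x\re(a^\dagger b')+\tr A_1R .
\end{align*}
Since $a^\dagger b>0$, the second line gives $\norm R^2+(\tr A'\rho')^2\ge cx^2$ near $T$, for some $c>0$. Hence $\phi_U(T')\ge\phi_U(T)$ near $T$. So every $U$ on the hypersurface has a non-global local minimizer.

\medskip
\noindent{\bf Example 3.} \emph{The order $2\kappa+2$ in Theorem \ref{order} cannot be lowered.} Let $F(\rho)=\tr\rho^2$, so that $\phi_U$ does not depend on $U$. For $0\le\kappa\le d-1$, let $T$ be the direct sum of the identity of order $d-\kappa-1$ and the nilpotent upper Jordan block of order $\kappa+1$. It has defect $\kappa$, and $\rho(T)$ is a normalized projector of rank $d-1$. Thus $\phi_U(T)=1/(d-1)>1/d$.

For $T'$ near $T$, let $\lambda$ be the smallest eigenvalue of $\rho(T')$. The other eigenvalues stay away from zero, and $T$ has $\kappa+1$ zeros on its diagonal. Therefore
$$
\lambda=O(|\det T'|^2)=O(\norm{T'-T}^{2\kappa+2}),
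$$
and
$$
\phi_U(T')\ge\frac{(1-\lambda)^2}{d-1}\ge\phi_U(T)-O(\norm{T'-T}^{2\kappa+2}).
$$
So $T$ is a non-global minimizer of order $2\kappa+1$ in every basis. For $\kappa=d-1$ this order is $2d-1$.

\section{Conclusion}\label{conclusion}

The restriction to nonsingular factors in \cite{goncalves2012} reflects a real obstruction. In a fixed basis it can be relaxed to reduced factors and no further, and ordinary tomographic data can produce a wrong local solution. One random change of basis removes the restriction altogether, for every convex objective, while keeping the estimator and the $d^2$ parameters of the original method. The dimension of the exceptional set and the order of minimality that we obtain are both optimal.

These results concern exact minimizers and give no rate of convergence. We have proved convergence of the gradient flow only for generic data. For arbitrary data in a random basis, our theorems exclude wrong local minima, but they do not show that a gradient method avoids degenerate stationary points such as those of Example 3.

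\end{document}
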